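# Nonparametric Spatial Modal Regression through the Quantile Level of the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local linear modal regression on a mixing random field, with $n$ sites and $d$ covariates, is asymptotically normal at the rate $n^{-2/(d+7)}$. We show that the attainable rate is governed by one scalar function, the conditional probability $\tau(x)$ that the response falls below its mode. If $\tau$ has smoothness $s\ge2$, an explicit estimator converges at the rate $n^{-2/\max\{d+4,\,7+2d/s\}}$. This is polynomially faster for every $s>2$, and it needs no more smoothness of the regression function or the error scale. We derive the limit distribution, prove a matching minimax lower bound, and adapt to unknown $s$. The results cover general smoothness orders and arbitrary sampling regions. Without any assumption on $\tau$, the construction recovers the known limit distribution under a slower decay of the mixing coefficients.

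*Key words and phrases:* Asymptotic normality, minimax rate, modal regression, random field, strong mixing.

## 1 Introduction

For skewed spatial data, the most likely value of a response can be far from its mean or median. Modal regression describes this value through
$$m(x)=\mathrm{Mode}(Y_i\mid X_i=x),\qquad X_i\in\mathbb R^d,\quad i\in\mathbb Z^N .$$
Wang and Yao (2025) estimated $m$ by maximizing a local linear kernel objective, with bandwidth $h_1$ for the response and $h_2$ for the covariates. Their Theorems 2.1 and 2.2 give a local maximizer that is asymptotically normal, with error of order $(nh_1^3h_2^d)^{-1/2}+h_1^2+h_2^2$. The best resulting rate is $n^{-2/(d+7)}$. For independent data, the same rate appears in Chen et al. (2016), and Yao and Xiang (2016) treat local polynomials of higher degree. Mean and quantile regression converge at the faster rate $n^{-2/(d+4)}$ (Stone, 1980; Hallin et al., 2004, 2009).

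The factor $h_1^{-3}$ in the variance arises because the peak of a density is located afresh in every small covariate window. However, $m(x)$ is also the conditional quantile at the *modal level*
$$\tau(x)=\mathbb P\{Y_i\le m(X_i)\mid X_i=x\},$$
and the peak is needed only to learn this level. The level is often simpler than $m$. For example, it is constant for symmetric errors, and for errors $\sigma(X)\eta$ with $\sigma>0$ and $\eta$ independent of $X$.

We therefore estimate $\tau$ on a wide window and $m$ on a narrow one. Let $m$, the error density and $\tau$ have smoothness $\beta$, $\gamma$ and $s\ge\beta$, respectively. We prove that the minimax rate for $m(x)$ is
$$r_n^*(s)=n^{-1/(2+\mathsf D)},\qquad \mathsf D=\max\Big\{\frac d\beta,\ \frac3{\gamma-1}+\frac ds\Big\}.\tag{1.1}$$
A single window leads instead to the sum $d/\beta+3/(\gamma-1)$, which exceeds $\mathsf D$ whenever $s>\beta$. Our central limit theorem has the limit law of Wang and Yao (2025) as its one-window case. When $d/\beta$ is the larger term in $\mathsf D$, the limit law is that of quantile regression with a known level.

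Several ingredients come from earlier work. Ota et al. (2019) and Zhang et al. (2023) represent the mode as a quantile, under a linear model for the conditional quantiles. Gannoun et al. (2010) assume a parametric relation between mode, mean and median. For conditional densities, Hyndman et al. (1996) and Hansen (2004) remove the conditional mean before smoothing. A difference of narrow and wide kernels is used by Young et al. (2026) to improve constants in mean regression. Our cancellation of first-order pilot errors and our cross-fitting follow the approach of Chernozhukov et al. (2018). To our knowledge, the rate (1.1) for $s>\beta$ and the accompanying limit theory are new.

Section 2 presents the estimator and the theorems, and Section 3 concludes. Section S1 discusses the conditions, and Section S2 contains the proofs.

## 2 Spatial Modal Regression with Two Windows

### 2.1 Model

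Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be identically distributed and observed on an arbitrary set $I_n$ of $n$ sites. Write $Y_i=m(X_i)+\varepsilon_i$. Let $f$ be the density of $X_i$, and $g(\cdot\mid u)$ the density of $\varepsilon_i$ given $X_i=u$. Fix $x$ and put
$$a=g(0\mid x),\qquad b=-g^{(2)}(0\mid x),\qquad \mathcal C=[-1/2,1/2)^d .$$
The covariate conditions concern a neighborhood of $x$, which after rescaling is $\mathcal X=x+\mathcal C$. Distances are in the maximum norm.

Fix $\beta>1$, $\gamma>2$ and $s\in[\beta,\infty]$. Let $\phi$ be a polynomial times the standard normal density $\phi_0$, with $\int\phi=1$ and $\int t^k\phi(t)dt=0$ for integers $1\le k<\gamma-1$. For $\gamma\le3$ one may take $\phi=\phi_0$. Set $\Phi(t)=\int_{-\infty}^t\phi$. Trial functions $(\tilde m,\tilde\tau)$ define two scores,
$$U(u,y)=\Phi\Big(\frac{\tilde m(u)-y}{h_1}\Big)-\tilde\tau(u),\qquad V(u,y)=\frac1{h_1^2}\,\phi^{(1)}\Big(\frac{\tilde m(u)-y}{h_1}\Big).\tag{2.1}$$
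We write $U^0,V^0$ for the scores at $(m,\tau)$, and $\lambda_U(u),\lambda_V(u)$ for the means of $U^0,V^0$ given $X=u$.

Near $x$, the conditional means of $U$ and $V$ are approximately $a(\tilde m-m)-(\tilde\tau-\tau)$ and $-b(\tilde m-m)$. The error in $\tilde m$ thus cancels from $U+(a/b)V$. This combination can be averaged over a wide window to correct $\tilde\tau$. Only the bounded score $U$ has to be averaged over a narrow window.

### 2.2 Estimation Algorithm

Take $h_3\ge h_2$ with $h_3/h_2$ an odd integer. Partition $W=x+h_3\mathcal C$ into *cells* of side $h_2$, so that $x+h_2\mathcal C$ is a cell. Fix an integer $p\ge\beta-1$, with $p\ge s-1$ if $s<\infty$. Let $\mathcal S_3$ be the polynomials of degree at most $p$ on $W$, and $\mathcal S_2$ the functions that are such polynomials on each cell. Let $\Pi_l$ be the orthogonal projection of $L^2(W,du)$ onto $\mathcal S_l$. Its kernel $\pi_l$ is set to zero outside $W\times W$. For a cube $A$, let $\bar w_A$ and $\|w\|_A^2$ be the averages of $w$ and $w^2$ over $A$.

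Let $K_2,K_3:\mathbb R^d\to\mathbb R^{d+1}$ be bounded kernels that vanish outside $\mathcal C$. We require
$$\int K_l(v)w(v)\,dv=(w(0),\nabla w(0)^T)^T$$
for polynomials $w$ of degree less than $\beta$ when $l=2$, and of degree at most $p$ when $l=3$. The equivalent kernels of local polynomial fitting have this property. With $H=\mathrm{diag}(1,h_2/h_3,\dots,h_2/h_3)$, define
$$k_2(u)=h_2^{-d}K_2\Big(\frac{u-x}{h_2}\Big),\qquad k_3(u)=h_3^{-d}HK_3\Big(\frac{u-x}{h_3}\Big),\qquad k=k_3-k_2 .$$
The target is $\theta=(m(x),h_2\nabla m(x)^T)^T$.

Lemma 1 in Section S2 divides the sites into a small set $B_0$ and two halves $I^1,I^2$. Each half contains folds $B_1,\dots,B_J$, where $J=\lceil\log n\rceil$.

**Algorithm 1**

**Step 1 (Initial estimation).** With $h_0=n^{-1/(2d+8)}$, let $\hat m_0$ be the smallest maximizer of
$$Q(y)=\frac1{|B_0|h_0^{d+1}}\sum_{i\in B_0}1\{X_i\in x+h_0\mathcal C\}\,\phi_0\Big(\frac{y-Y_i}{h_0}\Big).$$
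Set $\hat f=\int Q$, $\hat a=Q(\hat m_0)/\hat f$ and $\hat b=-Q^{(2)}(\hat m_0)/\hat f$. Return zero unless all three are defined and positive. With $\delta=1/\log(1/h_3)$, define the convex sets
$$\mathcal M=\{w\in\mathcal S_2:\ |\bar w_A-\hat m_0|\le\delta,\ \|w-\bar w_A\|_A\le h_2\log(1/h_2)\text{ for all cells }A\}$$
and $\mathcal T=\{w\in\mathcal S_3:\|w\|_W\le1\}$.

**Step 2 (Iteration).** Within each half, start from $m_0\equiv\hat m_0$ and $\tau_0\equiv0$. For $j=1,\dots,J$, form $U,V$ from $(m_{j-1},\tau_{j-1})$, put $\hat\Pi_lw=(|B_j|\hat f)^{-1}\sum_{i\in B_j}\pi_l(\cdot,X_i)w(Z_i)$, and compute
$$\tau_j^*=\tau_{j-1}+\hat\Pi_3U+\frac{\hat a}{\hat b}\hat\Pi_3V,\qquad m_j^*=m_{j-1}+\frac1{\hat a}(\hat\Pi_3-\hat\Pi_2)U+\frac1{\hat b}\hat\Pi_3V .$$
Let $\tau_j\in\mathcal T$ and $m_j\in\mathcal M$ be the points nearest to $\tau_j^*$ and $m_j^*$ in $L^2(W)$.

**Step 3 (Cross-fitting).** For $l=1,2$, form $U,V$ from the output $(\tilde m,\tilde\tau)=(m_J,\tau_J)$ of the other half, and set
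$$\hat\theta^l=\int k_2\tilde m\,du+\frac1{|I^l|\hat f}\sum_{i\in I^l}\Big\{\frac{k(X_i)U(Z_i)}{\hat a}+\frac{k_3(X_i)V(Z_i)}{\hat b}\Big\}.$$
Return the average $\hat\theta$ of $\hat\theta^1,\hat\theta^2$ with weights proportional to $|I^1|,|I^2|$. Its first coordinate is $\hat m(x)$.

The nearest points in Step 2 are found by clipping and rescaling coefficients. The only nonconvex problem is the univariate search in Step 1.

### 2.3 Asymptotic Properties

Fix $L\ge1$ and a nondecreasing function $\omega$ with $\omega(t)\ge t$ and $\omega(0+)=0$. A function belongs to $\mathcal H(t)$ if its derivatives of order less than $t$ are bounded by $L$, and those of order $\lceil t\rceil-1$ are Hölder continuous with exponent $t+1-\lceil t\rceil$ and constant $L$. By convention, $\mathcal H(\infty)$ consists of constants and $h_3^\infty=0$. Put
$$v_n^2=\frac1{nh_2^d}+\frac1{nh_1^3h_3^d},\qquad r_n=v_n+h_1^{\gamma-1}+h_2^\beta+h_3^s .$$

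**C1** For $u\in\mathcal X$, $g(\cdot\mid u)$ belongs to $\mathcal H(\gamma)$ on $[-1/L,1/L]$, and $g(t\mid u)\le g(0\mid u)-L^{-1}\min(t^2,1)$ for all $t\in\mathbb R$.

**C2** For $u\in\mathcal X$, we have $1/L\le f(u)\le L$ and
$$|f(u)-f(x)|+|g(0\mid u)-a|+|g^{(2)}(0\mid u)+b|\le\omega(\|u-x\|).$$

**C3** For $i\ne j$, the laws of $(X_i,X_j)$, $(X_i,Z_j)$ and $(Z_i,Z_j)$, restricted to $X_i,X_j\in\mathcal X$, have densities bounded by $L$.

**C4** $m\in\mathcal H(\beta)$ on $\mathcal X$.

**C5** For some $\mu>2N$, we have $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le L\,\mathrm{dist}(S,S')^{-\mu}$ whenever $E\in\sigma(Z_i:i\in S)$, $E'\in\sigma(Z_i:i\in S')$, $|S|\le2$ and $S'$ is finite.

**C6** Either (a) $s=\beta$, $h_3=h_2$ and $K_3=K_2$, with no assumption on $\tau$; or (b) $\tau\in\mathcal H(s)$ on $\mathcal X$.

**C7** $nh_2^d\ge1$, and $(h_1\wedge h_2)^dh_1^2\,r_n\ge n^{-\kappa}$ for a fixed $\kappa<\mu/(2N)$.

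Constants below depend only on $d,N,\beta,\gamma,s,p,\mu,\kappa,L,\omega$ and the kernels.

**Theorem 2.1.** *There are positive constants $c_0,C,n_0$ and events $\mathcal E_n$, not depending on $h_1,h_2,h_3$, with the following property. Under C1–C7, if $n\ge n_0$ and $h_1,h_3\le c_0$, then $\mathbb P(\mathcal E_n^c)\le C(\log n)^{-1/2}$ and*
$$\mathbb E\big(\|\hat\theta-\theta\|^2\,1_{\mathcal E_n}\big)\le Cr_n^2 .$$

The factor $h_1^{-3}$ is now paired with the wide bandwidth $h_3$, while the bias due to $m$ involves only $h_2$. For the limit distribution, let $R_l(w)=\int k_lw\,du-(w(x),h_2\nabla w(x)^T)^T$ and define
$$\mathrm{Bias}_n=R_2(m)+\frac{R_3(\tau)}a+\int\Big(\frac{k\lambda_U}a+\frac{k_3\lambda_V}b\Big)du,$$
$$\Sigma_n=\frac{\tau(x)\{1-\tau(x)\}}{nh_2^d\,f(x)a^2}\int K_2K_2^T+\frac{a\int(\phi^{(1)})^2}{nh_1^3h_3^d\,f(x)b^2}\,H\Big(\int K_3K_3^T\Big)H .$$
The term $R_3(\tau)/a$ is omitted under C6(a). The three bias terms are $O(h_2^\beta)$, $O(h_3^s)$ and $O(h_1^{\gamma-1})$, respectively.

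**Theorem 2.2.** *Assume C1–C7, $h_1\to0$, $h_3\to0$, $r_n=o(h_1)$ and $r_n=O(v_n)$. Under C6(b), assume also $h_2/h_3\to0$. Along any sequence on which $\Sigma_n/v_n^2\to\Sigma$,*
$$v_n^{-1}(\hat\theta-\theta-\mathrm{Bias}_n)\xrightarrow{d}\mathcal N(0,\Sigma).$$
*Along the full sequence, $\{\hat m(x)-m(x)-\mathrm{Bias}_{n,1}\}/\Sigma_{n,11}^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

**Remark 2.1.** Take C6(a), $\beta=2$, $\gamma=3$, $p=1$, $\phi=\phi_0$ and the local linear equivalent kernel. Then $k=0$, and the first term of $\Sigma_n$ is negligible. If $m^{(2)}$ is continuous at $x$ and $g^{(3)}$ at $(0,x)$, Taylor's formula gives
$$\mathrm{Bias}_n=\frac{h_2^2}2\int K_2(v)\,v^Tm^{(2)}(x)v\,dv-\frac{h_1^2}2\frac{g^{(3)}(0\mid x)}{g^{(2)}(0\mid x)}\int K_2+o(h_1^2+h_2^2).$$
We thus recover the bias and variance in Theorem 2.2 of Wang and Yao (2025).

### 2.4 Optimal Bandwidths

With $r=r_n^*(s)$ from (1.1), choose
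$$h_1=r^{1/(\gamma-1)},\qquad h_2=r^{1/\beta},\qquad h_3=r^{1/s},\tag{2.2}$$
and round $h_3$ up to an odd multiple of $h_2$. For $s=\infty$, take an odd multiple in $[c_0/2,c_0]$ instead. In this subsection we assume
$$\mu>2N\kappa_0,\qquad \kappa_0=\max\Big\{1,\frac{\max(\beta,2)}{\gamma-1}\Big\}.$$
For $\beta=2$ and $\gamma=3$, this is just $\mu>2N$. Let $\mathcal P$ be the class of fields satisfying C1–C5, and $\mathcal P_s$ the subclass with $\tau\in\mathcal H(s)$.

**Theorem 2.3.** *Let $L$ be sufficiently large.*

*i. With the bandwidths (2.2),*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_s}\mathbb P\{|\hat m(x)-m(x)|>Mr_n^*(s)\}=0 .$$
*If $\beta<s<\infty$, Theorem 2.2 applies with $v_n\asymp r_n^*(s)$.*

*ii. For some $c>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_s}\mathbb P\{|T_n-m(x)|\ge c\,r_n^*(s)\}\ge1/4 .$$
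*Both displays also hold for $\mathcal P$, with $s=\beta$ and $K_3=K_2$.*

*iii. Suppose C6(b) holds and $d/\beta>3/(\gamma-1)+d/s$. Take $h_2\asymp n^{-1/(2\beta+d)}$, $h_1\asymp h_2^{\beta/(\gamma-1)}/\log n$ and $h_3\asymp h_2^{\beta/s}/\log n$. Then*
$$\sqrt{nh_2^d}\,\{\hat\theta-\theta-R_2(m)\}\xrightarrow{d}\mathcal N\Big(0,\ \frac{\tau(x)\{1-\tau(x)\}}{f(x)\,g(0\mid x)^2}\int K_2K_2^T\Big).$$

For $\beta=2$ and the local linear kernel, part iii is the limit law of spatial quantile regression at a known level (Hallin et al., 2009). In this regime, locating the peak has no first-order cost. Table 1 illustrates the rates.

**Table 1:** Exponent $e$ in the rate $n^{-e}$ for $\beta=2$ and $\gamma=3$

| $d$ | Wang and Yao (2025) | $s=4$ | Constant $\tau$ | Mean regression |
|---|---|---|---|---|
| 1 | 1/4 | 4/15 | 2/7 | 2/5 |
| 2 | 2/9 | 1/4 | 2/7 | 1/3 |
| 3 | 1/5 | 4/17 | 2/7 | 2/7 |
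| 6 | 2/13 | 1/5 | 1/5 | 1/5 |

When $s$ is unknown, we use the comparison rule of Lepskii (1990). Fix $\bar s\in[\beta,\infty)$, $p\ge\bar s$ and $K_2=K_3$. For $j=0,1,\dots$ with $s_j=\beta+j/\log n\le\bar s$, let $\hat m_{[j]}$ be the estimate of $m(x)$ tuned to $s_j$ by (2.2). Let $\hat\jmath$ be the largest $j$ such that $|\hat m_{[j]}-\hat m_{[l]}|\le2r_n^*(s_l)\log n$ for all $l\le j$.

**Theorem 2.4.** *For every $s\in[\beta,\bar s]$, we have $|\hat m_{[\hat\jmath]}-m(x)|\le Cr_n^*(s)\log n$ with probability tending to one, uniformly over $\mathcal P_s$. The same holds over $\mathcal P$ with $s=\beta$.*

## 3 Concluding Remarks

The smoothness of the modal level determines how much harder the conditional mode is to estimate than a conditional quantile. The one-window rate can be improved over $\mathcal P_s$ exactly when $s>\beta$, and it cannot be improved over the unrestricted class $\mathcal P$. Our optimality statements concern $m(x)$ at an interior point. Theorem 2.1 also gives the gradient rate $r_n^*(s)^{1-1/\beta}$, but we do not claim that this rate or the mixing exponent is optimal. Finite-sample performance is not examined here.

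## S1 Comments on the Conditions

Condition C1 quantifies the uniqueness of the global mode. It implies $g\le L$, $a\ge1/L$, $b\ge2/L$ and $g^{(1)}(0\mid u)=0$. No moments are needed. Condition C2 asks only for continuity at $x$, so the design density and the error scale may be rough. Condition C3 supplements the usual bound on the density of two covariates with bounds involving the responses. A joint conditional density of two errors is also used in Lemmas 2 and 3 of the supplement to Wang and Yao (2025).

Those authors bound the mixing coefficient by $\chi(|S|,|S'|)\varphi(\mathrm{dist}(S,S'))$. Condition C5 follows when $\chi(n',n'')\le\min(n',n'')$ and $\varphi(t)=O(t^{-\mu})$. We do not treat their variant in which $\chi$ grows with the larger set. Their blocking argument uses gaps $q$ with $q^N\le(nh_1h_2^d)^{1/2}$ and $n\varphi(q)\to0$. For $\varphi(t)=t^{-\mu}$ and their optimal bandwidths, this requires $\mu>N(d+7)/3$. Our requirement $\mu>2N$ corresponds to the condition of El Machkouri (2011) for kernel density estimators. Condition C7 controls the dependence between folds, and holds automatically for (2.2).

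## S2 Technical Proofs

Let $P$ be the law of $Z_i$, and put $Pw=\int w\,dP$ and $\mathbb G_Bw=|B|^{-1}\sum_{i\in B}w(Z_i)-Pw$. If $w$ is random, it is held fixed in $Pw$ and in conditional means given $X=u$.

We use the inequality $|\mathrm{Cov}(\xi,\eta)|\le16\alpha\|\xi\|_\infty\|\eta\|_\infty$ for bounded complex variables whose $\sigma$-fields have strong mixing coefficient $\alpha$ (Ibragimov, 1962). Splitting the following sum at $\|j\|=t^{-1/\mu}$ gives
$$\sum_{j\in\mathbb Z^N\setminus\{0\}}\min(t,\|j\|^{-\mu})\le Ct^{1-N/\mu},\qquad 0<t\le1.\tag{S2.1}$$

**Lemma 1.** *For large $n$, $I_n$ contains sets $B_0,I^1,I^2$ with $|B_0|\ge n/\log n$ and $|I^l|=n/2+o(n)$. Each $I^l$ contains folds with $|B_j|\ge n/\{4(J+1-j)^2\}$, $1\le j\le J$. The sets $B_0,I^1,I^2$ are at mutual distance at least $q\ge n^{1/N}(\log n)^{-5}$, and so are distinct folds.*

*Proof.* Let $\ell=\lfloor(n/\log^3n)^{1/N}\rfloor$ and $q=\lfloor\ell/\log n\rfloor$. For $z\in\{0,\dots,\ell-1\}^N$, delete the sites $i$ for which some coordinate of $i-z$ lies in $\{0,\dots,q-1\}$ modulo $\ell$. By averaging over $z$, some choice deletes at most $Nn/\log n$ sites. The other sites fall into cubes at mutual distance greater than $q$, each holding at most $n/\log^3n$ sites.

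Fill $B_0$ with whole cubes until it has the required size. Divide the remaining cubes into two nearly equal halves, and fill the folds of each half in the same way. This is possible because the folds of one half use at most $\pi^2n/24+Jn/\log^3n$ sites, and $\pi^2/24<1/2$. □

Say that a nonrandom function $w(u,y)$ has *size* $\rho\in(0,1]$ if it vanishes for $u\notin\mathcal X$, satisfies $|w|\le C$, and has either $\int\sup_y|w|\,du\le C\rho$ or $\iint|w|\,du\,dy\le C\rho$. By C1–C3, functions of sizes $\rho,\rho'$ satisfy
$$P|w|\le C\rho,\qquad \mathbb E|w(Z_i)w'(Z_j)|\le C\rho\rho'\quad(i\ne j).\tag{S2.2}$$

**Lemma 2.** *(i) If $w$ has size $\rho$, then*
$$|B|\,\mathbb E|\mathbb G_Bw|^2\le P|w|^2+C\rho^{2-2N/\mu}\le C\rho .$$
*(ii) Let real functions $w_1,w_2$ have sizes $\rho_1,\rho_2\to0$, with $|B|\rho_l\to\infty$. Put $w=\rho_1^{-1/2}w_1+\rho_2^{-1/2}w_2$. If $\mathrm{Var}\,w(Z_i)\to\sigma^2$, then $|B|^{1/2}\mathbb G_Bw\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

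*Proof.* For (i), the covariance between sites $i\ne j$ is at most $C\min(\rho^2,\|i-j\|^{-\mu})$ in absolute value. Apply (S2.1).

For (ii), we combine the characteristic function method of Tikhomirov (1980) with telescoping by distance, as in Dedecker (1998) and El Machkouri (2011). Put
$$\xi_{i,l}=(|B|\rho_l)^{-1/2}\{w_l(Z_i)-Pw_l\},\qquad \xi_i=\xi_{i,1}+\xi_{i,2},\qquad T_i=\sum_{j\in B\setminus\{i\}}\xi_j .$$
Then $\max_i\|\xi_i\|_\infty\to0$ and $\sum_i\mathbb E\xi_i^2\to\sigma^2$.

Fix $i$, and list the variables $\xi_{j,l}$, $j\ne i$, by nondecreasing $\|j-i\|$. Telescoping gives $e^{\mathrm itT_i}-1=\sum_{j,l}F_{j,l}$, where $F_{j,l}$ is $e^{\mathrm it\xi_{j,l}}-1$ multiplied by $e^{\mathrm it\xi}$ for every later variable $\xi$. Thus $|F_{j,l}|\le|t\xi_{j,l}|$, and $F_{j,l}$ depends only on sites at distance at least $\|j-i\|$ from $i$.

Let $\eta$ be a function of $Z_i$ with $|\eta|\le|\xi_{i,l'}|$. Bound each $\mathrm{Cov}(\eta,F_{j,l})$ both by (S2.2) and by C5. Then (S2.1) yields
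$$|\mathrm{Cov}(\eta,e^{\mathrm itT_i})|\le\frac{C|t|}{|B|}\sum_l\sum_{j\ne i}\frac{\min(\rho_l\rho_{l'},\|j-i\|^{-\mu})}{(\rho_l\rho_{l'})^{1/2}}\le\frac{C|t|}{|B|}\sum_l(\rho_l\rho_{l'})^{1/2-N/\mu}.$$
This is $o(1/|B|)$ because $\mu>2N$. The bound applies to $\eta=\xi_{i,l'}$ and, eventually, to $\eta=\xi_{i,l'}\xi_i$.

Let $\Psi$ be the characteristic function of $\sum_i\xi_i$. Uniformly for bounded $t$,
$$\Psi'(t)=\mathrm i\sum_i\mathbb E\{(\xi_i+\mathrm it\xi_i^2)e^{\mathrm itT_i}\}+o(1)=-t\sum_i\mathbb E\xi_i^2\,\mathbb Ee^{\mathrm itT_i}+o(1)=-t\sigma^2\Psi(t)+o(1).$$
Integrating the derivative of $e^{\sigma^2t^2/2}\Psi(t)$ gives $\Psi(t)\to e^{-\sigma^2t^2/2}$. □

**Lemma 3.** *Let $G_h(t\mid u)=\mathbb E\{\Phi((t-\varepsilon)/h)\mid X=u\}$ and $\gamma_0=\min(\gamma-2,1)$. For $u\in\mathcal X$, $h\le1$ and $|t|\le1/(4L)$,*
$$|G_h(0\mid u)-\tau(u)|+|G_h^{(2)}(0\mid u)|\le Ch^{\gamma-1},$$
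$$|G_h^{(1)}(t\mid u)-g(0\mid u)|+|G_h^{(3)}(t\mid u)-g^{(2)}(0\mid u)|\le C(|t|+h)^{\gamma_0}.$$
*In particular, $|\lambda_U|+|\lambda_V|\le Ch_1^{\gamma-1}$. The second display also holds with $\phi_0$ in place of $\phi$.*

*Proof.* We have $G_h=\phi_h*G$, where $G$ is the conditional distribution function of $\varepsilon$ and $\phi_h=h^{-1}\phi(\cdot/h)$. Let $\chi$ be a smooth cutoff supported in $(-1/L,1/L)$ and equal to one on $[-1/(2L),1/(2L)]$. Since $\phi$ has Gaussian tails, $\phi_h*\{(1-\chi)G\}$ and its first three derivatives are $O(h^\gamma)$ for $|t|\le1/(4L)$.

The function $\chi G$ has bounded Hölder norm of order $\gamma+1$ on $\mathbb R$. Taylor's formula for $\chi G$ and $(\chi G)^{(2)}$, the vanishing moments of $\phi$, and $g^{(1)}(0\mid u)=0$ give the first bound. The second follows from the $\gamma_0$-Hölder continuity of $(\chi G)^{(1)}$ and $(\chi G)^{(3)}$. □

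**Lemma 4.** *There are events $\mathcal E_n\in\sigma(Z_i:i\in B_0)$ with $\mathbb P(\mathcal E_n^c)\le C(\log n)^{-1/2}$, and numbers $\eta_n\to0$, such that on $\mathcal E_n$, for large $n$,*
$$|\hat m_0-m(x)|\le C(h_0\log n)^{1/2},\qquad|\hat f-f(x)|+|\hat a-a|+|\hat b-b|\le\eta_n .$$

*Proof.* As in Parzen (1962), write $\phi_0^{(l)}$ as a Fourier integral. Applying Lemma 2(i) with $\rho=1$ to $1\{u\in x+h_0\mathcal C\}e^{-\mathrm ity/h_0}$ gives, for $l=0,2$,
$$\mathbb E\sup_y|Q^{(l)}(y)-\mathbb EQ^{(l)}(y)|\le Ch_0^{-d-3}|B_0|^{-1/2}\le Ch_0(\log n)^{1/2}.$$
The same bound holds for $\mathbb E|\hat f-\mathbb E\hat f|$. Let $\mathcal E_n$ be the event that these three deviations are at most $h_0\log n$. Markov's inequality bounds $\mathbb P(\mathcal E_n^c)$.

With $u=x+h_0v$,
$$\mathbb EQ(y)=\int_{\mathcal C}\int f(u)\,g(y-m(u)-h_0t\mid u)\,\phi_0(t)\,dt\,dv .$$
Put $M=\int_{\mathcal C}f(u)g(0\mid u)dv$. Conditions C1, C2 and C4 give
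$$\mathbb EQ(y)\le M-L^{-2}\min\{(y-m(x))^2,1\}+Ch_0 .$$
Since $g(t\mid u)\ge g(0\mid u)-C|t|$ for all $t$, we also have $\mathbb EQ(m(x))\ge M-Ch_0$. The inequality $Q(\hat m_0)\ge Q(m(x))$ now gives the first claim. By Lemma 3 and C2, $\mathbb EQ(y)\to f(x)a$ and $\mathbb EQ^{(2)}(y)\to-f(x)b$ uniformly for $|y-m(x)|\le C(h_0\log n)^{1/2}$. Together with $\mathbb E\hat f\to f(x)$, this gives the second claim. □

From now on, $n$ is large and $h_1,h_3$ are small. For a random variable $\xi$ and a random function $w$ on $W$, put
$$\|\xi\|_{\mathcal E}^2=\mathbb E(1_{\mathcal E_n}|\xi|^2),\qquad[\![w]\!]^2=\max_{\text{cells }A}\mathbb E(1_{\mathcal E_n}\|w\|_A^2).$$
The quantity $\|w\|_W^2$ is the average of $\|w\|_A^2$ over the cells, and all norms on polynomials of degree at most $p$ on $\mathcal C$ are equivalent. Hence
$$\mathbb E(1_{\mathcal E_n}\|w\|_W^2)\le[\![w]\!]^2,\qquad[\![\Pi_lw]\!]+\Big\|\int k_lw\Big\|_{\mathcal E}\le C[\![w]\!],\quad l=2,3.\tag{S2.3}$$
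Condition C7 gives $\delta\ge1/\log n$. On $\mathcal E_n$, Lemma 4, C4 and $0\le\tau\le1$ therefore imply
$$\Pi_2m\in\mathcal M,\qquad\Pi_3\tau\in\mathcal T,\qquad\sup_W|w-m|\le C\delta\quad\text{for all }w\in\mathcal M.\tag{S2.4}$$

The next lemma permits estimated functions inside the scores, even though the folds are dependent.

**Lemma 5.** *Let $\mathcal A$ be generated by the observations in a set that contains $B_0$ and is at distance at least $q$ from $B$. Let $(\tilde m,\tilde\tau)\in\mathcal M\times\mathcal T$ be $\mathcal A$-measurable, and put $\Delta=\tilde m-m$ and $D=\tilde\tau-\tau$. Let $A$ be a cell or $W$, let $h$ be its side, and let $\psi$ be nonrandom with $|\psi|\le Ch^{-d}1_A$. Then*
$$\|\mathbb G_B(\psi U)\|_{\mathcal E}\le C(|B|h^d)^{-1/2}+z_n,\qquad\|\mathbb G_B(\psi V)\|_{\mathcal E}\le C(|B|h^dh_1^3)^{-1/2}+z_n,$$
*where $z_n/r_n\to0$ uniformly. Put $t_n=[\![\Delta]\!]/h_1+h^{d(1/2-N/\mu)}$. The same bounds hold for $U-U^0$ and $V-V^0$, with the first terms multiplied by $t_n+[\![D]\!]$ and $t_n$, respectively.*

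*Proof.* Say that a random function $w$ has *cost* at most $\Lambda$ if
$$1_{\mathcal E_n}w=\int c_tw_t\,\nu(dt).$$
Here $\nu$ is a nonrandom measure of mass at most $\Lambda$, the $c_t$ are $\mathcal A$-measurable complex variables, the $w_t$ are nonrandom functions, and $|c_t|,|w_t|\le1$. Cost is subadditive and submultiplicative.

Let $\mathsf v(w)=\mathbb E|\mathbb G_Bw|^2$ for nonrandom $w$. For $i,j\in B$, C5 bounds the covariance between $c_t\bar c_{t'}$ and $\{w_t(Z_i)-Pw_t\}\overline{\{w_{t'}(Z_j)-Pw_{t'}\}}$ by $Cq^{-\mu}$. Averaging over $i,j$ and integrating over $t,t'$ gives
$$\|\mathbb G_Bw\|_{\mathcal E}^2\le\mathbb E\{1_{\mathcal E_n}\mathsf v(w)\}+C\Lambda^2q^{-\mu}.\tag{S2.5}$$

We first bound the cost. Divide each cell into cubes of side $h'=h_2/\lceil h_2\log n/h_1\rceil$, so that
$$\frac{h_1\wedge h_2}{2\log n}\le h'\le\frac{h_1}{\log n}.$$
Let $S$ be such a cube, with center $z$. An $\mathcal A$-measurable polynomial of degree at most $p$ that is bounded by $C$ on $S$ has bounded coefficients in $(u-z)/h'$. Its restriction to $S$ thus has cost at most $C$. This applies to $\tilde\tau$ and, by (S2.4), to $\tilde m-m(x)$. It also applies to $\varpi=(\tilde m-\tilde m(z))/h_1$, because the definition of $\mathcal M$ gives $\|\nabla\tilde m\|\le C\log n$ within each cell.

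For $F=\phi$ or $\phi^{(1)}$, write $F(v)=\int\hat F(t)e^{\mathrm itv}dt$, where $\hat F$ is a polynomial times a Gaussian density. On $S$,
$$F\Big(\frac{\tilde m(u)-y}{h_1}\Big)=\int\hat F(t)\,e^{\mathrm it\tilde m(z)/h_1}\,e^{-\mathrm ity/h_1}\,e^{\mathrm it\varpi(u)}\,dt .$$
Expanding the last factor in its power series bounds the cost by $\int|\hat F(t)|e^{C|t|}dt\le C$. The same argument applies to $m(x)+\lambda(\tilde m-m(x))$ for $0\le\lambda\le1$. Therefore
$$\Phi\Big(\frac{\tilde m-y}{h_1}\Big)=\Phi\Big(\frac{m(x)-y}{h_1}\Big)+\frac{\tilde m-m(x)}{h_1}\int_0^1\phi\Big(\frac{m(x)+\lambda(\tilde m-m(x))-y}{h_1}\Big)d\lambda$$
has cost at most $C/h_1$ on $S$.

Summing over the $(h/h')^d$ cubes in $A$ shows that $\psi U$ and $\psi V$ have cost at most $\Lambda=C(h')^{-d}h_1^{-2}$. The nonrandom functions $\psi U^0$ and $\psi V^0$ obey the same bound. By Lemma 1 and C7,
$$z_n:=C\Lambda q^{-\mu/2}\le C(\log n)^Cn^{\kappa-\mu/(2N)}r_n=o(r_n).$$

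It remains to bound $\mathsf v$ with $(\tilde m,\tilde\tau)$ fixed. The functions $h^d\psi U$ and $h^d\psi(U-U^0)$ have size $h^d$. The functions $h^dh_1^2\psi V$ and $h^dh_1^2\psi(V-V^0)$ have size $h^dh_1$. Moreover,
$$P|h^d\psi(U-U^0)|^2\le Ch^d\big(\|\Delta\|_A^2/h_1^2+\|D\|_A^2\big),$$
$$P|h^dh_1^2\psi(V-V^0)|^2\le Ch^dh_1\,\|\Delta\|_A^2/h_1^2 .$$
The first inequality uses the Lipschitz continuity of $\Phi$. The second uses $\int|\phi^{(1)}(v+t)-\phi^{(1)}(v)|^2dv\le Ct^2$. Lemma 2(i) and (S2.5) complete the proof. □

### S2-1 Proof of Theorem 2.1

We work on $\mathcal E_n$. For $(\tilde m,\tilde\tau)\in\mathcal M\times\mathcal T$, put $\bar U(u)=f(u)\mathbb E(U\mid X=u)/\hat f$, and define $\bar V$ likewise. The two conditional means are $G_{h_1}(\Delta(u)\mid u)-\tilde\tau(u)$ and $G_{h_1}^{(2)}(\Delta(u)\mid u)$. By the mean value theorem, (S2.4), C2 and Lemmas 3 and 4, we have on $W$
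$$\bar U=\hat a\Delta-D+\lambda_U+\xi_U,\qquad\bar V=-\hat b\Delta+\lambda_V+\xi_V,\tag{S2.6}$$
where
$$|\xi_U|\le\epsilon(|\Delta|+|D|+h_1^{\gamma-1}),\qquad|\xi_V|\le\epsilon(|\Delta|+h_1^{\gamma-1}),$$
and $\epsilon=C\{\eta_n+\omega(h_3)+(\delta+h_1)^{\gamma_0}\}$.

*The iteration.* At iteration $j$, write $\hat\Pi_lU=\Pi_l\bar U+N_{lU}$ and $\hat\Pi_3V=\Pi_3\bar V+N_{3V}$. Take polynomial bases that are orthonormal for $\|\cdot\|_A$, where $A$ is a cell or $W$. The coefficients of the noise terms then have the form $\hat f^{-1}\mathbb G_{B_j}(\psi U)$ or $\hat f^{-1}\mathbb G_{B_j}(\psi V)$, with $\psi$ as in Lemma 5. Hence
$$[\![N_{2U}]\!]+[\![N_{3U}]\!]+[\![N_{3V}]\!]\le C(n/|B_j|)^{1/2}v_n+Cz_n\le C(J+1-j)r_n .$$
Substitute (S2.6) in Step 2. Since $\Pi_2m_{j-1}=m_{j-1}$ and $\Pi_2\tau_{j-1}=\Pi_3\tau_{j-1}=\tau_{j-1}$, we obtain
$$\tau_j^*-\Pi_3\tau=\Pi_3(\lambda_U+\xi_U)+N_{3U}+\frac{\hat a}{\hat b}\{\Pi_3(\lambda_V+\xi_V)+N_{3V}\},$$
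$$m_j^*-\Pi_2m=\frac{(\Pi_3-\Pi_2)(\tau+\lambda_U+\xi_U)+N_{3U}-N_{2U}}{\hat a}+\frac{\Pi_3(\lambda_V+\xi_V)+N_{3V}}{\hat b}.$$
The previous errors enter the systematic parts only through $\xi_U$ and $\xi_V$.

Projection onto $\mathcal M$ acts cell by cell. By (S2.4), it does not increase the distance to $\Pi_2m$ on any cell. Similarly, projection onto $\mathcal T$ does not increase the distance to $\Pi_3\tau$ in $\|\cdot\|_W$. On $\mathcal S_3$, this norm controls every cell norm up to a constant.

The operators $\Pi_l$ are uniformly bounded in the supremum norm and reproduce Taylor polynomials. Thus $|\Pi_2m-m|\le Ch_2^\beta$, and under C6(b) we have $|\Pi_l\tau-\tau|\le Ch_3^s$ for $l=2,3$.

Under C6(b), let $e_j=[\![m_j-m]\!]+[\![\tau_j-\tau]\!]$. Under C6(a), the first fraction in $m_j^*-\Pi_2m$ vanishes identically, and we let $e_j=[\![m_j-m]\!]$. In both cases, (S2.3) and the preceding bounds give
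$$e_j\le C_1\epsilon\,e_{j-1}+C(J+1-j)r_n,\qquad e_0\le C .$$
Choose $c_0$ and $n_0$ so that $C_1\epsilon\le1/3$. Since $3^{-J}\le1/n\le r_n$,
$$e_J\le C3^{-J}+Cr_n\sum_{l\ge0}(l+1)3^{-l}\le Cr_n.\tag{S2.7}$$

*The final step.* Substituting (S2.6) in Step 3 and using $k-k_3=-k_2$ gives
$$\hat\theta^l-\theta=R_2(m)+\frac1{\hat a}\int k(\lambda_U+\xi_U-D)+\frac1{\hat b}\int k_3(\lambda_V+\xi_V)+\frac1{\hat f}\,\mathbb G_{I^l}\Big(\frac{kU}{\hat a}+\frac{k_3V}{\hat b}\Big).\tag{S2.8}$$
Recall that $k=0$ under C6(a). Taylor's formula gives $\|R_2(m)\|\le Ch_2^\beta$. The two integrals are $O(r_n)$ in $\|\cdot\|_{\mathcal E}$, by (S2.3), (S2.7) and Lemma 3. So is the last term, by Lemma 5. Averaging over $l$ proves the theorem. □

### S2-2 Proof of Theorem 2.2

Now $\epsilon\to0$, so the terms of (S2.8) that contain $\xi_U$ or $\xi_V$ are $o_p(r_n)$.

Under C6(b), the reproducing property of $K_3$ gives $R_3(\tilde\tau)=0$. Hence $-\int kD=R_3(\tau)+R_2(D)$. Let $T$ be the Taylor polynomial of $\tau$ at $x$ of degree $\lceil s\rceil-1$, with $T=\tau$ if $s=\infty$. Then $\|R_3(\tau)\|\le Ch_3^s$, and $\|\tilde\tau-T\|_W=O_p(r_n)$ by (S2.7). Since $R_2$ annihilates linear functions,
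$$\|R_2(D)\|\le\|R_2(\tilde\tau-T)\|+\|R_2(\tau-T)\|\le C(h_2/h_3)^2\|\tilde\tau-T\|_W+Ch_2^s=o_p(r_n).$$

By (S2.7) and $r_n=o(h_1)$, the multipliers in the second part of Lemma 5 tend to zero. Under C6(a), only the multiplier for $V$ is needed. We may therefore replace $U,V$ by $U^0,V^0$ in (S2.8), with error $o_p(r_n)$. Lemma 4 allows us to replace $\hat f,\hat a,\hat b$ by their limits. Also, Lemma 2(i) gives
$$\mathbb G_{I^l}(k_3U^0)=O_p\{(nh_3^d)^{-1/2}\}=o_p(v_n).$$
Averaging over the halves and using $r_n=O(v_n)$, we obtain
$$\hat\theta-\theta-\mathrm{Bias}_n=\mathbb G_{I^1\cup I^2}\zeta+o_p(v_n),\qquad\zeta=\frac1{f(x)}\Big(\frac{k_3V^0}b-\frac{k_2U^0}a\Big).$$

Uniformly for $u\in W$, a change of variables and C1–C2 give
$$\mathbb E\{(U^0)^2\mid X=u\}=\tau(u)\{1-\tau(u)\}+O(h_1),\qquad\mathbb E(|U^0V^0|\mid X=u)=O(h_1^{-1}),$$
$$\mathbb E\{(V^0)^2\mid X=u\}=h_1^{-3}\Big\{a\int(\phi^{(1)})^2+o(1)\Big\}.$$
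The cross term in $P\zeta\zeta^T$ is thus $O(h_3^{-d}h_1^{-1})=o(nv_n^2)$, and $P\zeta\to0$ by Lemma 3. Under C6(b), $\tau$ is continuous. Under C6(a), the contribution of $U^0$ to $n^{-1}\mathrm{Var}\,\zeta$ and the first term of $\Sigma_n$ are both $o(v_n^2)$. In either case,
$$n^{-1}\mathrm{Var}\,\zeta(Z_i)=\Sigma_n+o(v_n^2).$$

For a fixed vector $t$, the function $t^T\zeta/(n^{1/2}v_n)$ has the form in Lemma 2(ii), with $\rho_1=h_2^d$ and $\rho_2=h_1h_3^d$. We have $n\rho_l\to\infty$ because $v_n\to0$, and $|I^1\cup I^2|/n\to1$. The Cramér–Wold device gives the first claim. The second follows by passing to subsequences, because $\Sigma_n/v_n^2$ is bounded and its first diagonal entry is bounded away from zero. □

### S2-3 Proof of Theorem 2.3

*Parts i and iii.* With (2.2),
$$v_n^2\asymp\frac1{nr^{d/\beta}}+\frac1{nr^{3/(\gamma-1)+d/s}}\asymp r^2,\qquad r\le r_n\le Cr .$$
The definition of $\kappa_0$ gives $h_1\wedge h_2\ge h_2^{\kappa_0}$ and $h_1^2\ge r^{\kappa_0}$. Since $nh_2^dr^2\ge1$,
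$$(h_1\wedge h_2)^dh_1^2r_n\ge(h_2^dr^2)^{\kappa_0}\ge n^{-\kappa_0}.$$
Thus C7 holds, and Theorem 2.1 gives the upper bound. For $\mathcal P$ we use C6(a). If $\beta<s<\infty$, then $h_3\to0$ and $h_2/h_3\to0$. Also $r=o(h_1)$ because $\gamma>2$, so Theorem 2.2 applies.

In part iii, the same calculation holds up to logarithms, so C7 holds with any $\kappa\in(\kappa_0,\mu/(2N))$. We have $h_1^{\gamma-1}+h_3^s=o(h_2^\beta)$, and the strict inequality in the hypothesis gives $h_1^3h_3^d/h_2^d\to\infty$. Hence Theorem 2.2 applies, and only the first terms of $\mathrm{Bias}_n$ and $\Sigma_n$ remain in the limit.

*Part ii.* We use the two-point method with independent observations and $X$ uniform on $\mathcal X$. The perturbations are of the kinds used for regression by Stone (1980) and for the mode by Has'minskii (1979). The additional task is to control $\tau$.

Fix a smooth, even, positive density $g_0$ that decreases on $(0,\infty)$, equals $a_0-t^2/2$ on some interval $[-t_0,t_0]$, and is proportional to $\phi_0$ outside a compact set. Under the null model, $Y$ has density $g_0$ and is independent of $X$. Then $m=0$ and $\tau=1/2$. Let $\psi$ be smooth and supported inside $\mathcal C$, with $0\le\psi\le\psi(0)=1$. Let $c_1>0$ be small and $r=r_n^*(s)$.

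If $\mathsf D=d/\beta$, the alternative has error density $g_0$ and
$$m(u)=c_1r\,\psi\{(u-x)/r^{1/\beta}\}.$$
Its modal level is $1/2$, so it belongs to $\mathcal P_s$. As $g_0$ has finite Fisher information, the squared Hellinger distance from the null for one observation is at most $C\int m^2\le Cc_1^2r^{2+d/\beta}=Cc_1^2/n$.

Otherwise, put $h=r^{1/(\gamma-1)}$ and $m(u)=c_1r\,\psi\{(u-x)/r^{1/s}\}$, with $m\equiv c_1r$ if $s=\infty$. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\chi(t)=t$ for $|t|\le1/2$. Define the conditional density of $Y$ by
$$f_1(y\mid u)=g_0(y)+m(u)\,h\,\chi(y/h).$$
This is a density for large $n$. We check that the model lies in $\mathcal P_s$.

Since $r=o(h)$, the second derivative of $f_1$ in $y$ is at most $-1/2$ on $[-t_0,t_0]$. For $|y|\le h/2$, we have $f_1(y\mid u)=a_0-y^2/2+m(u)y$. Outside $[-t_0,t_0]$, we have $f_1\le a_0-t_0^2/2$. The global mode is therefore $m(u)$, and the separation in C1 holds. The perturbation has Hölder norm of order $\gamma$ at most $Cc_1rh^{1-\gamma}=Cc_1$, which completes C1.

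Next, $g(0\mid u)=a_0+m(u)^2/2$ and $g^{(2)}(0\mid u)=-1$, so C2 holds for large $n$. Conditions C3 and C5 follow from independence, and C4 follows from $s\ge\beta$. Direct integration gives
$$\tau(u)=\frac12+\Big(a_0+h^2\int_{-1}^0\chi\Big)m(u)+\frac{m(u)^3}3 .$$
For finite $s$, the functions $m$ and $m^3$ have Hölder norm of order $s$ at most $Cc_1$. For $s=\infty$ they are constant. Hence $\tau\in\mathcal H(s)$.

The squared Hellinger distance from the null is at most
$$\iint\frac{(f_1-g_0)^2}{g_0}\,dy\,du\le Cc_1^2r^{2+d/s}h^3=Cc_1^2/n .$$

In both cases, for small $c_1$, the total variation distance between the two sample laws is at most $1/2$. The two values of $m(x)$ differ by $c_1r$. Every estimator therefore has error at least $c_1r/2$ with probability at least $1/4$ under one of the two laws. The claim for $\mathcal P$ follows from $\mathcal P_\beta\subset\mathcal P$. □

### S2-4 Proof of Theorem 2.4

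Let $j_0$ be the largest index with $s_{j_0}\le s$. For $j\le j_0$, apply Theorem 2.1 with the true $s$ and the bandwidths tuned to $s_j$. Over $\mathcal P$, we have $j_0=0$ and use C6(a). For these bandwidths, $r_n^*(s_j)\le r_n\le Cr_n^*(s_j)$, and C7 holds as in Section S2-3.

The event $\mathcal E_n$ is common to all $j$, and there are $O(\log n)$ indices. By Chebyshev's inequality and a union bound, with probability at least $1-C(\log n)^{-1/2}$,
$$|\hat m_{[j]}-m(x)|\le r_n^*(s_j)\log n\qquad\text{for all }j\le j_0 .$$
Since $r_n^*$ is nonincreasing in $s$, this event implies $\hat\jmath\ge j_0$. It follows that $|\hat m_{[\hat\jmath]}-m(x)|\le3r_n^*(s_{j_0})\log n$. Finally, the exponent in (1.1) is Lipschitz in $s$ and $s-s_{j_0}\le1/\log n$, so $r_n^*(s_{j_0})\le Cr_n^*(s)$. □

## Bibliography

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J., and Wasserman, L. (2016). Nonparametric Modal Regression. *The Annals of Statistics*, 44, 489-514.

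Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/Debiased Machine Learning for Treatment and Structural Parameters. *The Econometrics Journal*, 21, C1-C68.

Dedecker, J. (1998). A Central Limit Theorem for Stationary Random Fields. *Probability Theory and Related Fields*, 110, 397-426.

El Machkouri, M. (2011). Asymptotic Normality of the Parzen-Rosenblatt Density Estimator for Strongly Mixing Random Fields. *Statistical Inference for Stochastic Processes*, 14, 73-84.

Gannoun, A., Saracco, J., and Yu, K. (2010). On Semiparametric Mode Regression Estimation. *Communications in Statistics - Theory and Methods*, 39, 1141-1157.

Hallin, M., Lu, Z., and Tran, L. T. (2004). Local Linear Spatial Regression. *The Annals of Statistics*, 32, 2469-2500.

Hallin, M., Lu, Z., and Yu, K. (2009). Local Linear Spatial Quantile Regression. *Bernoulli*, 15, 659-686.

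Hansen, B. E. (2004). Nonparametric Conditional Density Estimation. Manuscript, University of Wisconsin.

Has'minskii, R. Z. (1979). Lower Bound for the Risks of Nonparametric Estimates of the Mode. In *Contributions to Statistics: Jaroslav Hájek Memorial Volume*, 91-97.

Hyndman, R. J., Bashtannyk, D. M., and Grunwald, G. K. (1996). Estimating and Visualizing Conditional Densities. *Journal of Computational and Graphical Statistics*, 5, 315-336.

Ibragimov, I. A. (1962). Some Limit Theorems for Stationary Processes. *Theory of Probability and Its Applications*, 7, 349-382.

Lepskii, O. V. (1990). On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications*, 35, 454-466.

Ota, H., Kato, K., and Hara, S. (2019). Quantile Regression Approach to Conditional Mode Estimation. *Electronic Journal of Statistics*, 13, 3120-3160.

Parzen, E. (1962). On Estimation of a Probability Density Function and Mode. *The Annals of Mathematical Statistics*, 33, 1065-1076.

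Stone, C. J. (1980). Optimal Rates of Convergence for Nonparametric Estimators. *The Annals of Statistics*, 8, 1348-1360.

Tikhomirov, A. N. (1980). On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables. *Theory of Probability and Its Applications*, 25, 790-809.

Wang, T. and Yao, W. (2025). Nonparametric Spatial Modeling towards the Mode (with Supplementary Material). *Statistica Sinica*, doi:10.5705/ss.202024.0339.

Yao, W. and Xiang, S. (2016). Nonparametric and Varying Coefficient Modal Regression. arXiv:1602.06609.

Young, E. H., Shah, R. D., and Samworth, R. J. (2026). Outrigger Local Polynomial Regression. arXiv:2603.11282.

Zhang, T., Kato, K., and Ruppert, D. (2023). Bootstrap Inference for Quantile-Based Modal Regression. *Journal of the American Statistical Association*, 118, 122-134.
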